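# Point identification of full treatment effects with movers under stable latent dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When participants can drop out or start late (movers), a single binary instrument in general only bounds the local average full treatment effect (LAFTE). We point identify the LAFTE, for any number of treatment parts, when outcomes are driven by an unobserved state with time-invariant dynamics. Besides double exclusion, this requires that the state leaves a trace in a window of later data, that baseline groups satisfy a testable spanning condition, and that take-up is time-invariant if the window exceeds one period. Among finite models with distinguishable states and time-invariant take-up, the LAFTE of two or more parts is generically identified if and only if there are at least as many baseline groups as states.

## 1 Introduction

This paper gives conditions under which one binary instrument, assigned once, point identifies the effect of taking every part of a treatment program rather than none. The main conditions are that the unobserved determinants of outcomes evolve in a stable way and leave a trace in panel data. Participants may leave or join the program because of these unobservables, and their treatment effects may depend on them.

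Nibbering and Oosterveen (2023) call individuals whom an instrument shifts into only some parts of a treatment *movers*. With two parts, they impose a double exclusion restriction: the instrument acts on the second part only through the first. The usual instrumental variable (IV) estimand then measures the effect of starting the program, and the local average full treatment effect (LAFTE) can be bounded. In their Medicaid application most compliers are movers. The bounds are $[0.081,0.224]$ under monotone response and selection, and $[-0.170,0.375]$ under a bounded response. The obstacle is that nobody observes what a dropout would have achieved by staying, or a late adopter by staying out.

Our approach reuses the first-period experiment in later periods. For each baseline group, the instrument reveals two distributions of subsequent data for the same compliers, one after treatment and one after no treatment. Suppose the data of the dropouts can be written as a linear combination of the untreated complier distributions. Under our assumptions, the same combination of the treated distributions gives their data had they stayed one more period. Stable dynamics allow this step to be repeated.

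We prove three main results. Theorem 1 identifies the mean outcome of compliers under every treatment path, of any length, from $L+1$ periods of data. The state space is arbitrary. Besides the IV assumptions and stable dynamics, the theorem requires bridge functions of a window of $L$ periods and an observable spanning condition. Take-up must follow a time-invariant rule if $L\ge2$. With finitely many baseline groups and a finite-dimensional space of bridge functions, the estimand is built from four matrix Wald ratios, one for each two-part treatment history.

Theorem 2 gives an order condition. Consider models with $K$ distinguishable states, $J$ baseline groups, a discrete outcome and time-invariant take-up. For almost every parameter value, the LAFTE of two or more parts is identified in this class if and only if $J\ge K$. If the condition holds, a panel of length of order $\log K$ suffices and $K$ need not be known. If it fails, an infinite panel does not suffice. The condition does not involve the number of treatment parts.

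Theorem 3 concerns estimation in the just-identified case. Under an ergodicity condition, the plug-in estimator converges at the root-$n$ rate uniformly over the number of parts, even if the share of compliers who complete the program tends to zero.

These assumptions are substantive, and they are not nested with the monotone response and selection assumptions above. They suit programs that repeat one treatment, such as insurance coverage or medication. They exclude unrestricted calendar effects and unrestricted differences between parts. The bridging assumption has testable implications but cannot be verified, and we show that without it stability does not improve on the bounded-response bounds.

Three literatures are closely related. First, dynamic effects are often identified with an instrument for each part (Heckman et al., 2016; Blackwell, 2017; Han, 2021; Xu et al., 2023). Even then, the complier effect of continuous treatment needs further restrictions (Sojitra and Syrgkanis, 2024). With one instrument, Robins and Tsiatis (1991) use a parametric effect model. Ferman and Tecchio (2023) and Angrist et al. (2026) study irreversible treatments, and obtain cumulative effects by equating average effects across periods and complier groups. Yang et al. (2026) use many sites and require effects to be uncorrelated with compliance within sites. Wang et al. (2026) let compliance types follow a hidden Markov model and study principal effects on survival. We allow reversible treatment and selection on gains, and identify the outcomes of movers on paths that they do not take.

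Second, bridge functions come from proximal causal inference (Miao et al., 2018). Tennenholtz et al. (2020) and Bennett and Kallus (2021) extend that approach to latent Markov models. They need no instrument, but require proxies that satisfy exclusion restrictions in every period. Our window is affected by current treatment, and Theorem 2 shows that identification generically fails without the instrument. Uehara et al. (2023) use functions of future data in models without confounded take-up. Tran et al. (2024) extrapolate short experiments using an observed Markov state. Our matrix formula adapts the observable operators of Jaeger (2000) and Hsu et al. (2012). The genericity arguments follow Allman et al. (2009) and Huang et al. (2016).

Third, Vuong and Xu (2017) learn a map between untreated and treated outcomes from compliers under rank invariance. Han and Xu (2023) relax rank similarity (Chernozhukov and Hansen, 2005) by using linear relations between outcome distributions. Our bridging assumption is a dynamic relative of these conditions. To our knowledge, the identification of all treatment paths by iterating such a map in a latent state model is new, as is the order condition.

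Section 2 defines the parameters and the IV framework. Section 3 introduces stability and bridging. Section 4 contains the results on identification, estimation and testing. Section 5 works through an example, and Section 6 closes the paper. The appendices contain the proofs.

## 2 Full treatment effects with many parts

An instrument $Z\in\{0,1\}$ is assigned before period 1. In each period $t=1,2,\dots$ an individual takes up treatment $D_t\in\{0,1\}$, after which an outcome $Y_t\in\mathbb R$ is recorded. We also observe a baseline variable $W$, such as the history of take-up and outcomes before assignment.

### 2.1 Causal parameters of interest

For a path $\mathbf d=(d_1,\dots,d_T)$, let $Y(\mathbf d)$ be the potential outcome in period $T$. Let $D_1(z)$ be potential take-up of the first part, and let $C=\{D_1(1)>D_1(0)\}$ be the compliers. The LAFTE of $T$ parts is

$$\tau_T=\mathbb E[Y(1,\dots,1)-Y(0,\dots,0)\mid C].$$

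We write $\mathrm{ATE}_T$ for the same contrast in the whole population. Under double exclusion, $C$ contains everyone whose treatment path responds to $Z$, including the movers. Hence $\tau_2$ is the parameter of Nibbering and Oosterveen (2023).

### 2.2 The IV framework

Let $U_t$ be an unobserved state with values in a measurable space, and let $\varepsilon_t$ be a shock realized after $D_t$ is chosen. Collect the initial conditions in $\xi=(W,U_1,D_1(0),D_1(1),\eta)$, where $\eta$ contains any other determinants of take-up.

**Assumption 1 (Instrumental variable assumptions).**

1. (Independence) $0<\mathbb P[Z=1]<1$, and $Z$ is independent of $(\xi,\varepsilon_1,\varepsilon_2,\dots)$.
2. (Monotonicity and relevance) $D_1=D_1(Z)$, $D_1(1)\ge D_1(0)$, and $\mathbb P[C]>0$.
3. (Double exclusion) Potential outcomes do not depend on $Z$, and $D_t=h_t(\xi,D_1,\varepsilon_1,\dots,\varepsilon_{t-1})$ for $t\ge2$.

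For a function $G$ of $(W,Y_1,D_2,Y_2,\dots)$ and $d\in\{0,1\}$, define the observable contrast

$$\Delta_d[G\mid W]=(2d-1)\big(\mathbb E[G\,1\{D_1=d\}\mid Z=1,W]-\mathbb E[G\,1\{D_1=d\}\mid Z=0,W]\big).$$

Its mean over $W$ is denoted by $\Delta_d[G]$. The usual first stage is $\Delta_1[1]=\mathbb P[C]$. Throughout, potential outcomes are integrable, also for each initial state, and so are the functions of the data whose means we take.

## 3 Instrumental variables with a latent state

### 3.1 Model and notation

Fix a window length $L\ge1$. The window that starts in period $t$ is

$$V_t=(Y_t,D_{t+1},Y_{t+1},\dots,D_{t+L-1},Y_{t+L-1}),$$

so that $V_t=Y_t$ if $L=1$. The first $L+1$ periods contain both $V_1$ and $V_2$.

**Assumption 2 (Stability).**

1. (Stable dynamics) The $\varepsilon_t$ are i.i.d. and independent of $\xi$. Along every treatment path, $(Y_t,U_{t+1})=f(U_t,d_t,\varepsilon_t)$ for an unknown function $f$.
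2. (Stable take-up) If $L\ge2$, then $D_{t+1}=h(U_t,D_t,\varepsilon_t)$ for all $t\ge1$ and an unknown function $h$.

The state may contain permanent traits, transitory conditions and the accumulated effects of past treatment. It confounds take-up in every period. The variable $W$ need not be exogenous, as its dependence on $U_1$ and on compliance is unrestricted. With $L=1$, the take-up rule may change freely over time.

Let $\mu_{\mathbf d}(u)$ be the mean of $Y(\mathbf d)$ when the initial state is $u$. Let $\mathcal F_t$ be generated by $(Z,\xi,\varepsilon_1,\dots,\varepsilon_{t-1})$.

**Lemma 1 (Complier contrasts and windows).** *Under Assumptions 1 and 2:*

1. *$\Delta_d[G\mid W]=\mathbb E[G\,1_C\mid Z=d,W]$.*
2. *There are kernels $Q_0$ and $Q_1$, the same for all $t$, such that the distribution of $V_t$ given $\mathcal F_t$ is $Q_{D_t}(\cdot\mid U_t)$.*

Appendix A gives the proof. The first part is the familiar identification of complier distributions (Imbens and Rubin, 1997; Abadie, 2003).

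### 3.2 What stability alone can identify

Let $I_d=1\{D_2=\dots=D_T=d\}$.

**Proposition 1 (No gain from stability alone).** *Maintain Assumptions 1 and 2 with stable take-up, and let outcomes be restricted to $[y_{\min},y_{\max}]$. For any panel of at least $T$ periods, the identified set for $\tau_T$ consists of the values*

$$\frac{\Delta_1[Y_TI_1+y_1(1-I_1)]-\Delta_0[Y_TI_0+y_0(1-I_0)]}{\Delta_1[1]},\qquad y_0,y_1\in[y_{\min},y_{\max}].$$

Appendix B gives the proof. For $T=2$ these are the bounded-response bounds of Nibbering and Oosterveen (2023). The proof uses states that produce the same data without treatment but respond differently to treatment. The next assumption excludes such states.

### 3.3 Bridging

Fix a linear space $\mathcal G$ of real functions of the window. It may be infinite dimensional.

**Assumption 3 (Bridging).** For every path $\mathbf d$ and each $a\in\{0,1\}$, there is a $g\in\mathcal G$ such that

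$$\int g(v)\,Q_a(dv\mid u)=\mu_{\mathbf d}(u)\quad\text{for all }u.$$

Bridging implies that two groups with the same window distribution under a given treatment status have the same mean potential outcomes. It does not require that an individual's state can be recovered from the data. Two examples show its scope.

*Finite states.* Suppose there are $K$ states and finitely many windows, so that $Q_a$ is a matrix with $K$ columns. We call the states *distinguishable* if $Q_0$ and $Q_1$ both have rank $K$. Assumption 3 then holds with $\mathcal G$ the space of all functions.

*A continuous state.* Suppose that under treatment status $d$,

$$Y_t=\alpha_d+\beta_dU_t+\varepsilon_{1t},\qquad U_{t+1}=\gamma_d+\lambda_dU_t+\varepsilon_{2t},$$

with $\beta_0\beta_1\neq0$ and mean-zero shocks that may be correlated with each other. Each $\mu_{\mathbf d}$ is affine, so $g(y)=\mu_{\mathbf d}((y-\alpha_a)/\beta_a)$ is a bridge. Assumption 3 holds with $L=1$ and $\mathcal G=\operatorname{span}\{1,y\}$, however nonlinear the take-up rule is.

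## 4 Movers with stability and bridging

### 4.1 Point identification of the LAFTE

The last assumption requires the baseline groups of compliers to be diverse enough to represent the compliers one period later. It involves only the distribution of the data.

**Assumption 4 (Spanning).** For all $a,d\in\{0,1\}$ and $g\in\mathcal G$,

$$\Delta_a[g(V_1)\mid W]=0\ \text{ a.s.}\quad\Longrightarrow\quad\Delta_d[g(V_2)1\{D_2=a\}\mid W]=0\ \text{ a.s.}$$

Define $\theta_{\mathbf d}(W)=\mathbb E[Y(\mathbf d)1_C\mid W]$. Write $(d,\mathbf d)$ for the path that starts with $d$ and continues with $\mathbf d$.

**Theorem 1 (Point identification).** *Under Assumptions 1–4, the distribution of $(Z,W)$ and the first $L+1$ periods identifies $\theta_{\mathbf d}$ for every finite path, and hence $\tau_T$ for every $T$.*

*Specifically, $\theta_{(d)}(W)=\Delta_d[Y_1\mid W]$. Given $\theta_{\mathbf d}$, the equations*

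$$\Delta_a[g_a(V_1)\mid W]=\theta_{\mathbf d}(W),\qquad a=0,1,\tag{1}$$

*have solutions $g_0,g_1\in\mathcal G$, and every pair of solutions satisfies*

$$\theta_{(d,\mathbf d)}(W)=\Delta_d[g_{D_2}(V_2)\mid W],\qquad d=0,1.\tag{2}$$

Appendix C gives the proof. It also applies when $Y_t$ is a vector of measurements and the effect concerns one coordinate.

Equation (1) uses the instrument to calibrate two scores for the same quantity $\mu_{\mathbf d}$, one for the treated and one for the untreated. Equation (2) gives each individual the score that matches their second-period choice. Both scores have the same mean given the state, so selection into the second part causes no bias. Each round lengthens the path by one part and uses the same data again.

The recursion has a closed form in finite dimensions. Let $W$ take $J$ values with positive probability, and let $\omega(W)$ be the vector of group dummies. Let the entries of a vector $\phi$ span $\mathcal G$. Define

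$$\Gamma_a=\Delta_a[\phi(V_1)\omega(W)'],\qquad\Gamma_{da}=\Delta_d[\phi(V_2)1\{D_2=a\}\omega(W)'],\qquad m_d=\Delta_d[Y_1\omega(W)].$$

Let $\iota$ denote a vector of ones and $\Gamma^+$ the Moore–Penrose inverse of $\Gamma$.

**Corollary 1 (Matrix Wald ratios).** *In this setting, Assumption 4 is equivalent to*

$$\operatorname{rank}[\,\Gamma_a\ \ \Gamma_{0a}\ \ \Gamma_{1a}\,]=\operatorname{rank}\Gamma_a,\qquad a=0,1.\tag{3}$$

*Under Assumptions 1–4, with $\Lambda_d=\Gamma_0^+\Gamma_{d0}+\Gamma_1^+\Gamma_{d1}$,*

$$\tau_T=\frac{m_1'\Lambda_1^{T-1}\iota-m_0'\Lambda_0^{T-1}\iota}{\Delta_1[1]}.\tag{4}$$

The proof is also in Appendix C. For $T=1$, equation (4) is the estimand of Imbens and Angrist (1994). The ratio $\Gamma_0^+\Gamma_{10}$ expresses the dropouts as combinations of baseline complier groups, and $\Gamma_1^+\Gamma_{01}$ does so for the late adopters. The weights may be negative, so movers may be more extreme than any baseline group.

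### 4.2 Necessary and sufficient conditions

A *finite model* has $K$ states, $J$ baseline groups and $M\ge2$ given outcome values. It satisfies Assumptions 1 and 2, with stable take-up also if $L=1$. Its parameters are

$$p(y,a,u'\mid u,d)=\mathbb P[Y_t=y,D_{t+1}=a,U_{t+1}=u'\mid U_t=u,D_t=d]$$

and the joint distribution $\pi$ of $W$, $U_1$ and the first-part compliance type. These parameters range over a product of simplices, which we equip with Lebesgue measure.

In this subsection $\mathcal G$ contains all functions. A quantity is called *identified* if it takes the same value in all finite models with distinguishable states that generate the same data. The competing models may have any number of states.

**Proposition 2 (Spanning is necessary).** *Consider a finite model with distinguishable states and positive parameters, in which neither $\mu_{(0)}$ nor $\mu_{(1)}$ is constant. The means $\mathbb E[Y(d_1,d_2)\mid C,W=w]$ are identified for all $d_1,d_2,w$ if and only if Assumption 4 holds. This is true for every panel of at least $L+1$ periods, including an infinite one.*

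In such a model, identification of these two-part means therefore implies identification for paths of every length. The next result reduces identification of the LAFTE itself to a count.

**Theorem 2 (Order condition).** *Fix $K$, $J$, $M$ and $L$ with $2^{L-1}M^L\ge K$. For almost every $(p,\pi)$, the states are distinguishable and the following statements hold.*

1. *If $J\ge K$, then $L+1$ periods identify $\tau_T$ and $\mathrm{ATE}_T$ for every $T\ge1$.*
2. *If $J<K$, then $\tau_T$ is not identified for any $T\ge2$, even if $K$ is known and the panel is infinite.*
3. *If $K\ge2$ and only one arm of the instrument is observed, then $\mathrm{ATE}_T$ is not identified for any $T\ge1$. This holds whatever the value of $J$, even if $K$ is known and the panel is infinite.*

Appendix D proves both results. Parts 2 and 3 show that the baseline groups and the instrument are both needed.

External covariates are not required. Let $W$ be the record of take-up and outcomes in $L_0$ periods before assignment, generated by the same $p$. The initial distribution and the compliance type probabilities given $(W,U_1)$ are free parameters. Appendix D shows that part 1 holds almost everywhere in this submodel if $(2M)^{L_0}\ge K$. With a binary outcome, three periods before assignment and four after it thus generically suffice for up to 32 states.

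### 4.3 Estimation

Call the setting of Corollary 1 *just identified* if $\phi$ has $J$ entries, its first entry equals one, and $\Gamma_0$ and $\Gamma_1$ are invertible. Condition (3) then holds automatically. Estimate each $\Delta_d[G\mid W=w]$ by a difference of sample means within group $w$, and weight the groups by their sample shares. Substitution in (4) gives $\hat\tau_T$.

**Theorem 3 (Estimation uniformly over the number of parts).** *Let Assumptions 1–3 hold in the just-identified setting. Suppose that $n$ individuals are sampled independently and that $Y_1$, $\phi(V_1)$ and $\phi(V_2)$ have finite variances. Then $\sqrt n(\hat\tau_T-\tau_T)$ is asymptotically normal for each $T$.*

*Suppose in addition that one is an algebraically simple eigenvalue of $\Lambda_0$ and of $\Lambda_1$, and that their other eigenvalues have modulus below one. Then $\{\sqrt n(\hat\tau_T-\tau_T)\}_{T\ge1}$ converges in distribution in $\ell^\infty$ to a centered Gaussian sequence. In particular,*

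$$\sup_{T\ge1}|\hat\tau_T-\tau_T|=O_p(n^{-1/2}).$$

Appendix E gives the proof. In a just-identified finite model with $J=K$, $\Lambda_d$ is similar to the transition matrix of the state under treatment status $d$. The eigenvalue condition then holds if both chains are irreducible and aperiodic. The result is for a fixed data distribution. A nearly singular $\Gamma_a$ reduces precision, as a weak first stage does.

### 4.4 Testing assumptions

Spanning can be assessed through the rank condition (3). Stability and bridging also have joint implications. In the just-identified setting, (1) has unique solutions, which we denote by $g_a^{\mathbf d}$.

**Proposition 3 (Necessary conditions).** *Under Assumptions 1–3 in the just-identified setting, for every path $\mathbf d$ and every $t\ge1$,*

$$\mathbb E\big[g^{\mathbf d}_{D_{t+1}}(V_{t+1})-g^{(D_t,\mathbf d)}_{D_t}(V_t)\ \big|\ Z,W,D_1,Y_1,\dots,Y_{t-1},D_t\big]=0.$$

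Appendix F gives the proof. For $t=1$ the restriction applies to each arm separately, whereas Theorem 1 uses only the difference between arms. Always-takers and never-takers therefore provide a check, and so does each additional period. The conditions are not sufficient, since the models constructed for Proposition 1 generate the same data.

### 4.5 Causal estimands under weaker assumptions

The step from $\mathbf d$ to $(d,\mathbf d)$ uses bridging only for $\mathbf d$ and spanning only for that value of $d$. It uses neither for a value $a$ that $D_2$ never takes. This has two consequences.

First, suppose that treatment is irreversible and that the panel also covers period $T$. Then $\mathbb E[Y(1,\dots,1)1_C]=\Delta_1[Y_T]$. Identification of $\tau_T$ needs bridging only for untreated paths and spanning only for $d=0$. States that arise only after treatment need not be present at baseline.

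Second, a transitory shock may drive both take-up and the gain from treatment without leaving a trace, which violates bridging. One can then regard the *offer* as the treatment, and take-up as a component of the outcome vector. Everyone is a complier in this relabeled system, and no offer is made after period 1. If Assumption 2 holds for this system, and Assumptions 3 and 4 hold for $a=0$, the recursion identifies the effect of making the offer in every period. The shock $\varepsilon_t$ may now affect take-up and the outcome jointly in any way.

## 5 Numerical illustration

### 5.1 Context and specification

The state is low or high, the outcome is binary, and $L=1$. Treatment lowers the current outcome in the low state, raises it in the high state, and makes the high state more likely.

| | Low state | High state |
|---|---|---|
| Mean outcome, untreated | 0.4 | 0.6 |
| Mean outcome, treated | 0.1 | 0.9 |
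| Probability that the next state is high, untreated | 0.2 | 0.8 |
| Probability that the next state is high, treated | 0.5 | 0.9 |

Participants whose new state is high drop out with probability 0.9. The others stay, and nobody starts late. The compliers form two equally large baseline groups, in which the high state has probability 0.25 and 0.75.

### 5.2 Results

Take $\phi(y)=(1,y)'$. After division by $\mathbb P[C]/2$, the first-period matrices are

$$\Gamma_0=\begin{pmatrix}1&1\\0.45&0.55\end{pmatrix},\qquad\Gamma_1=\begin{pmatrix}1&1\\0.3&0.7\end{pmatrix},$$

and $m_d'$ is the second row of $\Gamma_d$. The second-period matrices are $\Gamma_{01}=0$ and

$$\Gamma_{00}=\begin{pmatrix}1&1\\0.47&0.53\end{pmatrix},\quad\Gamma_{10}=\begin{pmatrix}0.54&0.72\\0.324&0.432\end{pmatrix},\quad\Gamma_{11}=\begin{pmatrix}0.46&0.28\\0.094&0.092\end{pmatrix}.$$

The dropouts correspond to weights $-0.5$ and $1.5$ on the two baseline groups. We obtain

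$$\Lambda_0=\begin{pmatrix}0.8&0.2\\0.2&0.8\end{pmatrix},\qquad\Lambda_1=\begin{pmatrix}0.3&-0.1\\0.7&1.1\end{pmatrix}.$$

Equation (4) gives $\tau_T=\frac4{15}(1-0.4^{T-1})$, which agrees with direct calculation from the table. In particular, $\tau_2=0.160$.

All four conventional treatment definitions give the wrong sign for the outcome $Y_2$. The Wald ratio is $-0.029$ when treatment means the first part or any part, and $-0.078$ when it means the second part or both parts. The bounds of Proposition 1 are $[-0.407,0.223]$. Fewer than 0.2% of the compliers who start would complete ten parts, yet two periods of data identify $\tau_{10}\approx0.267$.

## 6 Conclusion

An instrument for the first part of a program can also be informative about the later parts. Under double exclusion, stability, bridging and spanning, it identifies the mean outcome of compliers on every treatment path. In finite models with distinguishable states and stable take-up, generic identification of a multi-part LAFTE requires one baseline group per latent state, however many parts the program has.

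This gives a reason to record outcomes and take-up for several periods before and after assignment, also for those who drop out. We have not derived the identified set when spanning fails, or inference that remains valid when it nearly fails.

## A Proof Lemma 1

Let $G^d$ be the value of $G$ when the first part is set to $d$ and later take-up follows Assumption 1.3. It is a function of $\xi$ and the shocks, and $G=G^{D_1}$. Independence and monotonicity give

$$\Delta_d[G\mid W]=(2d-1)\,\mathbb E\big[G^d\big(1\{D_1(1)=d\}-1\{D_1(0)=d\}\big)\mid W\big]=\mathbb E[G^d1_C\mid W].$$

Since $D_1=d$ on $C\cap\{Z=d\}$, the last expression equals $\mathbb E[G1_C\mid Z=d,W]$.

For the second part, $U_t$ and $D_t$ are $\mathcal F_t$-measurable. By Assumption 2, $V_t$ is a function of $(U_t,D_t,\varepsilon_t,\dots,\varepsilon_{t+L-1})$, and this function does not depend on $t$. These shocks are i.i.d. and independent of $\mathcal F_t$. ∎

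## B Proof Proposition 1

Compliers with $Z=d$ and $I_d=1$ have $Y_T=Y(d,\dots,d)$. For the other compliers with $Z=d$, the mean of $Y(d,\dots,d)$ is some $y_d\in[y_{\min},y_{\max}]$. By Lemma 1, $\tau_T$ belongs to the stated set.

Conversely, fix $y_0,y_1$ and a model that generates the data. Define a new model with states $(u,b)$, where $b\in\{0,1,*\}$, and one further state $\dagger$. The initial state is $(U_1,*)$. Treatment status $d$ acts as follows.

- In state $(u,b)$ with $b\in\{d,*\}$, compute $(y,u')=f(u,d,\varepsilon_t)$ and $a=h(u,d,\varepsilon_t)$. The outcome is $y$, next take-up is $a$, and the next state is $(u',a)$.
- In every other state, the outcome is $y_d$, next take-up is $d$, and the next state is $\dagger$.

This model satisfies Assumptions 1 and 2 with stable take-up. Realized trajectories use only the first rule, so the data are unchanged. On the imposed path $(d,\dots,d)$, a complier follows the trajectory of arm $Z=d$ until they would first switch treatment, and has outcome $y_d$ from then on. Hence $\mathbb E[Y(d,\dots,d)1_C]=\Delta_d[Y_TI_d+y_d(1-I_d)]$. ∎

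## C Proof Theorem 1 and Corollary 1

**Theorem 1.** The shocks are independent of $\xi$, so

$$\theta_{\mathbf d}(W)=\mathbb E[\mu_{\mathbf d}(U_1)1_C\mid W].$$

Let $f_2$ be the state component of $f$. Since the shocks are i.i.d.,

$$\mu_{(d,\mathbf d)}(u)=\mathbb E[\mu_{\mathbf d}(f_2(u,d,\varepsilon_1))].\tag{5}$$

The expression for $\theta_{(d)}$ follows from Lemma 1.

Let $g_0^*,g_1^*$ be bridges for $\mathbf d$. By Lemma 1 and Assumption 3, for every $t$,

$$\mathbb E[g^*_{D_t}(V_t)\mid\mathcal F_t]=\mu_{\mathbf d}(U_t).\tag{6}$$

The variables $Z$, $W$ and $1_C$ are $\mathcal F_1$-measurable. Equation (6) with $t=1$ therefore gives

$$\Delta_a[g_a^*(V_1)\mid W]=\mathbb E[\mu_{\mathbf d}(U_1)1_C\mid Z=a,W]=\theta_{\mathbf d}(W),$$

so the bridges solve (1). On $C\cap\{Z=d\}$ we have $U_2=f_2(U_1,d,\varepsilon_1)$. Equation (6) with $t=2$, followed by (5), gives

$$\Delta_d[g^*_{D_2}(V_2)\mid W]=\mathbb E[\mu_{\mathbf d}(U_2)1_C\mid Z=d,W]=\theta_{(d,\mathbf d)}(W),$$

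so the bridges satisfy (2).

If $g_a\in\mathcal G$ is another solution of (1), then $\Delta_a[(g_a-g_a^*)(V_1)\mid W]=0$. Assumption 4 implies

$$\Delta_d[(g_a-g_a^*)(V_2)1\{D_2=a\}\mid W]=0.$$

Summing over $a$ shows that every pair of solutions satisfies (2).

Equations (1) and (2) involve only $\theta_{\mathbf d}$ and the observed distribution. Induction on the length of the path identifies every $\theta_{\mathbf d}$. Finally, $\mathbb E[Y(\mathbf d)\mid C]=\mathbb E[\theta_{\mathbf d}(W)]/\Delta_1[1]$. ∎

**Corollary 1.** For $g=\gamma'\phi$, Assumption 4 states that $\gamma'\Gamma_a=0$ implies $\gamma'\Gamma_{da}=0$. This is equivalent to (3), and implies $\Gamma_{da}=\Gamma_a\Gamma_a^+\Gamma_{da}$.

Put $\vartheta_{\mathbf d}=\mathbb E[\theta_{\mathbf d}(W)\omega(W)]$ and $g_a=\gamma_a'\phi$. Equation (1) reads $\gamma_a'\Gamma_a=\vartheta_{\mathbf d}'$, and (2) becomes

$$\vartheta_{(d,\mathbf d)}'=\sum_a\gamma_a'\Gamma_{da}=\sum_a\gamma_a'\Gamma_a\Gamma_a^+\Gamma_{da}=\vartheta_{\mathbf d}'\Lambda_d.$$

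Since $\vartheta_{(d)}=m_d$, we obtain $\mathbb E[Y(\mathbf d)1_C]=m_{d_T}'\Lambda_{d_{T-1}}\cdots\Lambda_{d_1}\iota$. The two constant paths give (4). ∎

## D Proof Proposition 2 and Theorem 2

Every $(p,\pi)$ defines a finite model, because $(Y_t,D_{t+1},U_{t+1})$ can be generated from a uniform shock. Let $B_d^{ya}$ be the $K\times K$ matrix with $(u',u)$ entry $p(y,a,u'\mid u,d)$. Define

$$B_{da}=\sum_yB_d^{ya},\qquad P_d=B_{d0}+B_{d1},\qquad e_d'=\sum_{y,a}y\,\iota'B_d^{ya}.$$

Thus $P_d$ is the transition matrix of the state, and $e_d$ lists the values of $\mu_{(d)}$. Let $H$ be the $K\times J$ matrix with entries $\mathbb P[U_1=u,W=w,C]$. Denote its columns by $H_w$ and put $c=H\iota$. Then

$$\mathbb E[Y(\mathbf d)1_C1\{W=w\}]=e_{d_T}'P_{d_{T-1}}\cdots P_{d_1}H_w.\tag{7}$$

With $\phi$ the vector of window indicators, Lemma 1 gives

$$\Gamma_a=Q_aH,\qquad\Gamma_{da}=Q_aB_{da}H.\tag{8}$$

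### D.1 Observationally equivalent models

Hidden Markov representations can be altered by a change of basis (Gilbert, 1959). We use different bases for the treated and the untreated. The instrument requires the two changes to agree only on the columns of $H$.

**Lemma 2.** *Let all parameters be positive. Choose $b\in\{0,1\}$ and vectors $x,\ell$ with $\iota'x=0$ and $\ell'H=0$. Put $S_b=I+\delta x\ell'$ and $S_{1-b}=I$. For all small $\delta$, there is a $K$-state model with the same distribution of the infinite panel, the same $H$, and*

$$\tilde P_d=(S_0B_{d0}+S_1B_{d1})S_d^{-1},\qquad\tilde e_d'=e_d'S_d^{-1},\qquad\tilde Q_d=Q_dS_d^{-1}.\tag{9}$$

*In particular, its states are distinguishable if the original states are.*

*Proof.* Set $\tilde B_d^{ya}=S_aB_d^{ya}S_d^{-1}$. In each baseline group, multiply the vector of initial state probabilities of the always-takers by $S_1$, and that of the never-takers by $S_0$. Leave the compliers unchanged. All entries remain positive for small $\delta$. Since $\iota'S_d=\iota'S_d^{-1}=\iota'$, all probabilities still sum to one.

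Let $\rho_{wzd}$ have entries $\mathbb P[U_1=u,W=w,D_1=d\mid Z=z]$. Since $S_0H=S_1H=H$, we have $\tilde\rho_{wzd}=S_d\rho_{wzd}$. Given $Z=z$, the record $(w,d_1,y_1,\dots,y_t,d_{t+1})$ has probability

$$\iota'B_{d_t}^{y_td_{t+1}}\cdots B_{d_1}^{y_1d_2}\rho_{wzd_1}.$$

In the new model all factors $S_d$ cancel from this product. The distribution of the panel is therefore unchanged. The same cancellation gives (9). ∎

### D.2 Proposition 2

Sufficiency follows from Theorem 1. Every competing model satisfies Assumption 3, and Assumption 4 is a property of the data.

Suppose that Assumption 4 fails. By (8), there are $a,d,w$ and a vector $\ell=Q_a'\gamma$ with $\ell'H=0$ and $\ell'B_{da}H_w\ne0$. Since $e_{1-a}$ is not constant, there is an $x$ with $\iota'x=0$ and $e_{1-a}'x\ne0$. Apply Lemma 2 with $b=a$. Because $S_d^{-1}H_w=H_w$, the value of (7) for the path $(d,1-a)$ changes by

$$\delta\,(e_{1-a}'x)(\ell'B_{da}H_w)\ne0.$$

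The probability $\mathbb P[C,W=w]$ is unchanged, so the conditional mean is not identified. ∎

### D.3 Theorem 2

A polynomial that is nonzero at one point of a product of simplices is nonzero almost everywhere on it. We apply this fact to countably many polynomials. We also discard the null set on which some parameter equals zero.

*Distinguishable states.* Label the outcome values $0,\dots,M-1$. If $L=1$, then $K\le M$ and we let each state produce its own outcome value.

If $L\ge2$, define the shift of a window $v=(y_1,a_2,y_2,\dots,a_L,y_L)$ by

$$\sigma(v)=(y_2,a_3,y_3,\dots,a_L,y_L,0,0).$$

Order the $2^{L-1}M^L$ windows by the number of shifts needed to reach the zero window, and take the first $K$ as states. This set is closed under $\sigma$. Under either treatment status, let state $v$ produce outcome $y_1$, next take-up $a_2$ and next state $\sigma(v)$. The window generated from state $v$ is then $v$ itself.

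In both cases the columns of $Q_d$ are distinct unit vectors. Hence the polynomial $\det(Q_0'Q_0)\det(Q_1'Q_1)$ is nonzero almost everywhere.

*Part 1.* If $J\ge K$, then $H$ has rank $K$ almost everywhere. By (8), $\gamma'\Gamma_a=0$ then implies $\gamma'Q_a=0$, and therefore

$$\gamma'\Gamma_{da}=0\qquad\text{and}\qquad\mathbb E[\gamma'\phi(V_1)1\{D_1=a\}]=0.\tag{10}$$

The implication from $\gamma'\Gamma_a=0$ to (10) is a property of the data, so it holds in every competing model. Its first half is Assumption 4, and Theorem 1 identifies $\tau_T$.

In each competing model, (6) gives $\mathbb E[Y(\mathbf d)]=\mathbb E[g^*_{D_1}(V_1)]$. By the second half of (10), this mean is the same for all solutions of (1). Hence $\mathrm{ATE}_T$ is identified.

*Part 2.* Let $J<K$. For $k\le J+1$, let $\ell_k$ be $(-1)^k$ times the determinant of the first $J+1$ rows of $H$ with row $k$ removed. Set the other entries of $\ell$ to zero. Then $\ell$ is polynomial in the parameters, and Laplace expansion gives $\ell'H=0$.

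Take $x=(1,-1,0,\dots,0)'$ and apply Lemma 2 with $b=0$. By (7) and (9),

$$\mathbb P[C]\,\tilde\tau_T=e_1'(B_{11}+S_0B_{10})^{T-1}c-e_0'(B_{00}+S_0^{-1}B_{01})^{T-1}c.$$

The derivative with respect to $\delta$ at zero is the polynomial

$$R_T=\sum_{s=0}^{T-2}\Big[(e_1'P_1^{T-2-s}x)(\ell'B_{10}P_1^sc)+(e_0'P_0^{T-2-s}x)(\ell'B_{01}P_0^sc)\Big].$$

Evaluate it at a parameter value with the following properties.

- The state never changes, so $P_0=P_1=I$.
- The vector $e_0$ is constant, and $e_1'x\ne0$.
- Treated individuals drop out exactly in state $J+1$.
- The matrix $H$ is positive, and its first $J$ rows are linearly independent.

At this value, $R_T=(T-1)(e_1'x)\,\ell_{J+1}c_{J+1}\ne0$. So almost everywhere $R_T\ne0$ for all $T\ge2$. For each such $T$, a small $\delta\ne0$ changes $\tau_T$ and preserves the distribution of the panel.

*Part 3.* Suppose only arm $z$ is observed. Use the same $x$, with $S_0=I+\delta x\iota'$, $S_1=I$ and $\tilde B_d^{ya}=S_aB_d^{ya}S_d^{-1}$. Multiply the initial state vector of each baseline group and compliance type by $S_d$, where $d$ is the take-up of that type in arm $z$. As in Lemma 2, this defines a model with distinguishable states and the same data in arm $z$.

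With $\rho_d=\sum_w\rho_{wzd}$, its population effect is

$$e_1'(B_{11}+S_0B_{10})^{T-1}(\rho_1+S_0\rho_0)-e_0'(B_{00}+S_0^{-1}B_{01})^{T-1}(\rho_0+S_0^{-1}\rho_1).$$

The derivative at $\delta=0$ is again a polynomial. Evaluate it where neither the state nor take-up ever changes, $\pi$ is positive, $e_0$ is constant and $e_1'x\ne0$. There it equals $(e_1'x)(\iota'\rho_0)\ne0$. Hence almost everywhere it is nonzero for all $T\ge1$ and both values of $z$. ∎

### D.4 Baseline groups from earlier periods

In the submodel described after Theorem 2, $H$ is still polynomial in the parameters, and the argument for distinguishable states is unchanged. It suffices to find one parameter value at which $H$ has rank $K$.

Label the states $0,\dots,K-1$, and let $k(d,y)\in\{0,\dots,2M-1\}$ enumerate the pairs $(d,y)$. Start in state 0, draw all take-up decisions and outcomes independently and uniformly, and set

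$$U_{t+1}=\big(2M\,U_t+k(D_t,Y_t)\big)\bmod K.$$

Then $U_1$ is the residue modulo $K$ of the integer whose digits in base $2M$ are given by $W$. Every residue occurs if $(2M)^{L_0}\ge K$. With a constant positive probability of being a complier, $H$ has rank $K$. The proof of part 1 now applies. ∎

## E Proof Theorem 3

The estimators of $m_d$, $\Lambda_d$ and $\Delta_1[1]$ are smooth functions of finitely many sample means. They are jointly asymptotically normal by the central limit theorem and the delta method. This proves the claim for fixed $T$.

Let $\hat\kappa_w$ be the sample share of group $w$ times its estimated first stage. The first entry of $\phi$ is one, and the contrasts are estimated within groups. So the first rows of $\hat\Gamma_0$, $\hat\Gamma_1$ and $\hat\Gamma_{d0}+\hat\Gamma_{d1}$ all equal $\hat\kappa'$. It follows that $\hat\kappa'\hat\Gamma_a^{-1}=(1,0,\dots,0)$ and

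$$\hat\kappa'\hat\Lambda_d=\hat\kappa'.$$

Thus one is an exact eigenvalue of $\hat\Lambda_d$ whenever the estimator is defined.

Choose $r\in(0,1)$ above the moduli of the other eigenvalues of $\Lambda_0$ and $\Lambda_1$. For $A$ near $\Lambda_d$, let $\Pi(A)$ be the spectral projection for the simple eigenvalue near one, which is a smooth function of $A$. Define

$$F_s(A)=\Pi(A)+\frac1{2\pi i}\oint_{|\zeta|=r}\zeta^s(\zeta I-A)^{-1}\,d\zeta,\qquad s\ge0.$$

If the eigenvalue of $A$ near one equals one, then $A^s=F_s(A)$ for all $s$. This applies to $\Lambda_d$ and, with probability tending to one, to $\hat\Lambda_d$.

Since $|\zeta^s|\le1$ on the contour, $F_s$ and its first two derivatives are bounded near $\Lambda_d$, uniformly in $s$. A Taylor expansion of (4) therefore writes $\{\hat\tau_T-\tau_T\}_{T\ge1}$ as the image of the finitely many estimation errors under a bounded linear map into $\ell^\infty$. The remainder is $O_p(n^{-1})$ uniformly in $T$. The result follows from the continuous mapping theorem. ∎

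## F Proof Proposition 3

The bridges solve (1), and the solutions are unique because $\Gamma_0$ and $\Gamma_1$ are invertible. Hence each $g_a^{\mathbf d}$ is a bridge. By (6) and (5),

$$\mathbb E[g^{\mathbf d}_{D_{t+1}}(V_{t+1})\mid\mathcal F_t]=\mathbb E[\mu_{\mathbf d}(U_{t+1})\mid\mathcal F_t]=\mu_{(D_t,\mathbf d)}(U_t)=\mathbb E[g^{(D_t,\mathbf d)}_{D_t}(V_t)\mid\mathcal F_t].$$

The conditioning variables in the proposition are $\mathcal F_t$-measurable, so iterated expectations complete the proof. ∎
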